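# Estimating the Intrinsic Distance of a Rough Riemannian Metric in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately geodesic distances can be learned from noisy similarity measures between points with known coordinates when the underlying Riemannian metric is rough. For planar metrics of Hölder exponent $0\le\beta\le 3/2$, we determine the minimax rate from $N$ responses up to logarithmic factors. It is $N^{-1/(4-\beta)}$ for $\beta\le1/2$ and $N^{-(3+2\beta)/(12+4\beta)}$ for $\beta\ge1/2$, whether the responses are continuous, binary, or comparative. In particular, distances can be learned at the rate $N^{-1/4}$ with no smoothness at all, although the metric tensor cannot then be estimated. The upper bound holds for every sampling design and needs no condition on curvature, conjugate points, or the cut locus. The rates follow from a sharp computation of the metric entropy of planar distance functions. Its main step shows that, below a critical length, most geodesics of a smoothed metric remain nearly shortest for the rough one.

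## 1 Introduction

Travel times, perceptual judgments, and other dissimilarities are often modeled as geodesic distances of an unknown Riemannian metric. Qiu and Dai [17] made this a regression problem, in which the coordinates of the points are known and each pair or triplet yields one noisy response. Their estimator fits a Taylor expansion of the squared distance to pairs near a target point. For continuous responses, and a metric and Christoffel symbols of class $C^2$, their bounds give an error of order $N^{-1/6}$ for the metric tensor in the plane. Their applications are two-dimensional but far from smooth: city streets are thin fast lanes, and class boundaries in an embedding are sharp.

We ask how well the distance itself can be learned in such a rough geometry. Estimating the tensor first cannot settle this, since without smoothness very different metrics can have arbitrarily close distances. Treating the distance as a Lipschitz function of four variables gives only $N^{-1/6}$. Linearization also fails, because geodesics of a rough metric focus and merge at small scales.

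The closest statistical works treat different experiments. Fefferman et al. [7, 8] and Huang, Jiradilok and Mossel [9, 10] denoise distances among $n$ points whose coordinates are hidden. Of these, [8, 10] allow nonsmooth spaces. In that harder problem, [10] obtains planar accuracy about $n^{-1/4}$ from $n^2$ responses. Statistical travel time tomography [19] uses boundary measurements of simple metrics. The geodesic X-ray transform has been studied at low regularity [12, 13], with injectivity known for simple $C^{1,1}$ metrics. The metrics considered here are rougher and need not be simple.

To state the result, let the metric be uniformly elliptic and $\beta$-Hölder, and put

$$\alpha=\max\Big\{2-\beta,\ \frac{6}{3+2\beta}\Big\},\qquad 0\le\beta\le\frac32. \tag{1.1}$$

The first expression is the larger one for $0<\beta<1/2$, and the second for $\beta>1/2$.

We show that describing all distances to accuracy $\epsilon$ takes $\epsilon^{-\alpha}$ bits, up to logarithms. Consequently, maximum likelihood attains the rate $N^{-1/(2+\alpha)}$ for all three response types of [17], under any design. We also show that no estimator does better when origins and destinations are uniformly distributed. To our knowledge, these are the first sharp rates for rough metrics in this model, and the transition at $\beta=1/2$ has not been observed before.

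## 2 Background on Rough Planar Metrics

Let $\mathcal M=[0,1]^2$ and fix $\Lambda>1$. Let $\mathcal G_0$ be the set of continuous metrics on $\mathbb R^2$ with $\Lambda^{-1}\mathrm{Id}\preceq G\preceq\Lambda\,\mathrm{Id}$. For $\beta>0$, let $\mathcal G_\beta$ consist of those with $\|G-\mathrm{Id}\|_{C^\beta}\le\Lambda$, where $C^1$ means Lipschitz. The geodesic distance is denoted by $d_G$.

Points are written $(t,y)$. The graph of a function $\gamma(t)$ has length $\int\mathcal L(G(t,\gamma),\dot\gamma)\,dt$, where

$$\mathcal L(G,v)=(G_{11}+2G_{12}v+G_{22}v^2)^{1/2}.$$

On bounded slopes, $\mathcal L$ is smooth and uniformly convex in $v$.

For $I=[s_0,s_1]$, the *strip distance* $A_I(x,y)$ is the length of a shortest path from $(s_0,x)$ to $(s_1,y)$ inside $I\times\mathbb R$. It is Lipschitz. Two paths with oppositely ordered endpoints must cross, and exchanging their tails gives the *Monge inequality*, familiar from planar graph algorithms [6]:

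$$A_I(x,y)+A_I(x',y')\le A_I(x,y')+A_I(x',y),\qquad x<x',\ y<y'. \tag{2.1}$$

We also use a weak form of a theorem of Lytchak and Yaman [16].

**Lemma 2.1.** Let $\beta>0$ and $\beta'=\min(\beta,1)$. For $G\in\mathcal G_\beta$, a shortest path within a closed convex set has a $\beta'/2$-Hölder unit tangent, with a constant depending only on $\beta$ and $\Lambda$.

*Proof.* Parametrize the path $c$ by Euclidean arclength, and freeze $G$ on a subarc of length $s\le1$. By minimality, the frozen length of the subarc exceeds that of its chord by $O(s^{1+\beta'})$. This excess is at least a constant times $\int|\dot c-u|^2$, where $u$ is the direction of the chord. Campanato's criterion gives the claim. $\square$

Constants $c,C$ depend only on $\beta$, $\Lambda$ and the model constants below. For a small accuracy $\epsilon$, write $\lambda=\log(1/\epsilon)$. We use $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C\lambda^Cb$. All $o(\cdot)$ terms are uniform as $\epsilon\to0$.

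## 3 Maximum Likelihood for Similarity Measurements

### 3.1 Response Models

We observe independent copies $(X_u,Y_u)$, $u=1,\dots,N$, of $(X,Y)$. Here $X$ is a pair or triplet of points of $\mathcal M$ with law $\Pi$, and $Y$ depends on $G$ through a predictor $\eta_G(X)$.

*Example* 3.1. We use the three response types of [17], with known constants $\sigma>0$ and $\hbar$.

1. Continuous: $\eta_G=d_G(X_0,X_1)^2$ and $Y\mid X\sim\mathcal N(\eta_G,\sigma^2)$.
2. Binary: $\eta_G=d_G(X_0,X_1)^2$ and $\mathbb P(Y=1\mid X)=\operatorname{logit}^{-1}(\eta_G-\hbar)$.
3. Comparative: $\eta_G=d_G(X_0,X_2)^2-d_G(X_0,X_1)^2$ and $\mathbb P(Y=1\mid X)=\operatorname{logit}^{-1}(\eta_G)$.

### 3.2 Complexity of Distance Functions

Let $H_p(\epsilon)$ be the logarithm of the number of $\epsilon$-balls of $L^p(\mathcal M\times\mathcal M)$ needed to cover $\{d_G:G\in\mathcal G_\beta\}$.

**Theorem 3.1** (entropy of planar distances)**.** For $0\le\beta\le3/2$ and $\alpha$ as in (1.1),

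$$\epsilon^{-\alpha}\lessapprox H_1(\epsilon)\le H_\infty(\epsilon)\lessapprox\epsilon^{-\alpha}.$$

*Proof.* The upper bound is proved in Sections S1 and S2 of the Supplement, and the lower bound in Section S3. $\square$

The exponent has an informal explanation. By (2.1), trips of length $\ell$ can be described with about $1/(\epsilon\ell)$ bits in any medium, so long trips are cheap. Short trips are mostly predicted by a smoothed metric. This prediction can break down in two ways.

- A *lane* of width $\epsilon$ can be faster than its surroundings by $\epsilon^\beta$. It saves time $\epsilon$ over the length $\epsilon^{1-\beta}$.
- Fluctuations of width $h$ and size $h^\beta$ act as *lenses*. They focus geodesics after the length $\ell=h^{1-2\beta/3}$, as in random media [15]. Setting $h^2/\ell=\epsilon$ gives $\ell=\epsilon^{(3-2\beta)/(3+2\beta)}$.

The shorter of these two lengths is $\epsilon^{\alpha-1}$, at which $1/(\epsilon\ell)=\epsilon^{-\alpha}$.

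To define the estimator, set $\epsilon_N=N^{-1/(2+\alpha)}$. Take a smallest subset of $\mathcal G_\beta$ whose distance functions form an $\epsilon_N$-net in the supremum norm, and let $\hat G$ maximize the likelihood over it. Thus $\hat G$ is always positive definite, and it does not use knowledge of $\Pi$.

## 4 Minimax Rate of the Estimated Distance

We use the following conditions.

(A1) $G\in\mathcal G_\beta$ for some $0\le\beta\le3/2$.

(A2) The responses follow one of the models of Example 3.1, and $\Pi$ does not depend on $G$.

(A3) $\Pi$ has a Lebesgue density bounded away from zero.

**Theorem 4.1.** Under (A1) and (A2), for every $\Pi$ and all large $N$,

$$\sup_{G\in\mathcal G_\beta}\mathbb E\|\eta_{\hat G}-\eta_G\|_{L^2(\Pi)}^2\le(\log N)^{C}N^{-2/(2+\alpha)}.$$

If (A3) also holds, then every estimator $\hat\eta$ satisfies

$$\sup_{G\in\mathcal G_\beta}\mathbb E\|\hat\eta-\eta_G\|_{L^2(\Pi)}^2\ge(\log N)^{-C}N^{-2/(2+\alpha)}.$$

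*Proof.* Both bounds are deduced from the entropy estimates in Section S4 of the Supplement. $\square$

Some values of the root mean squared rate are as follows.

| $\beta$ | $0$ (no smoothness) | $1/2$ | $1$ (Lipschitz) | $3/2$ |
|---|---|---|---|---|
| Rate | $N^{-1/4}$ | $N^{-2/7}$ | $N^{-5/16}$ | $N^{-1/3}$ |

For pair responses, the same rates hold for $d_G$ itself on pairs at least $1/4$ apart. For $\beta=0$, the upper bound and its proof apply to all length metrics uniformly comparable to the Euclidean one. This includes arbitrary street networks whose on-street and off-street speeds lie between two positive constants.

The linearization of $G\mapsto d_G$ is an X-ray transform, which gains half a derivative. This would suggest the exponent $4/(2\beta+1)$ in place of $\alpha$. The two agree at $\beta=3/2$, but $\alpha$ is strictly smaller for every $\beta<3/2$. Rough distances are therefore easier to learn than linearization predicts.

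## 5 Discussion

In the plane, the shortest-path structure alone reduces the cost of learning a four-variable distance function to that of a two-variable Lipschitz function. Further regularity helps in two different ways, according to whether lanes or lenses are the main obstacle.

Our results have three limitations. The estimator searches an exponentially large net, and we do not give an efficient algorithm. We do not treat $\beta>3/2$ or optimize the logarithms. Finally, the proof relies on (2.1), which is special to two dimensions.

# Supplement

## S1 Stability of Most Geodesics

This section borrows three general ideas: frequency truncation of a rough metric [18], $L^2$ bounds for crossing tubes [4], and pairwise control of a flow outside a small set [5].

Let $0<\beta\le3/2$ and let $\epsilon$ be a small power of two. Put $L=\epsilon^{\alpha-1}/\lambda$, and let $r$ be the power of two in $[\epsilon^{\alpha/2},2\epsilon^{\alpha/2})$. By (1.1), which also gives $\alpha(1+\beta)>2$,

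$$\begin{gathered}L\le\epsilon^{1-\beta},\qquad L^{\beta+3/2}\le\epsilon^{3/2-\beta},\qquad L^3r^{2\beta-3}\lesssim1,\\ Lr^{2\beta+1}\lesssim\epsilon^2,\qquad Lr^{2\beta}\lesssim\epsilon^{1+c},\qquad L\max(1,r^{\beta-1})=o(1).\end{gathered}\tag{S1.1}$$

Take a Littlewood–Paley decomposition $G=\sum_hG_h$ over powers of two $h\le1$. Then $\|\nabla^kG_h\|_\infty\lesssim h^{\beta-k}$. The spectrum of $G_h$ lies in $|\xi|\le2/h$, and for $h<1$ also in $|\xi|\ge1/(2h)$. The *smoothed metric* $\bar G=\sum_{h\ge r}G_h$ is uniformly elliptic and bounded in $C^\beta$, with

$$\|G-\bar G\|_\infty\lesssim r^\beta,\qquad\|\nabla\bar G\|_\infty=o(1/L).$$

Its strip distance is denoted by $\bar A_I$.

Fix a large constant $R$. For $I=[s_0,s_1]$ of length $\ell\le L$, let $\mathcal T_I$ be the set of $\bar G$-geodesics that are graphs over $I$ with $|\gamma|,|\dot\gamma|\le R$. They solve

$$\ddot\gamma=\Phi(\bar G,\dot\gamma)\cdot\nabla\bar G$$

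with $\Phi$ smooth, so $|\ddot\gamma|=o(1/L)$. Let $p=\partial_v\mathcal L(\bar G,\dot\gamma)$ be the momentum. The Liouville measure $\mu=d\gamma(t)\,dp(t)$ on $\mathcal T_I$ does not depend on $t$ and is comparable to $d\gamma(t)\,d\dot\gamma(t)$.

Call $\gamma,\gamma'\in\mathcal T_I$ *compatible* if $e=\gamma'-\gamma$ satisfies

$$\operatorname{osc}_J\dot e\le\frac1{100\,\ell}\Big(\sup_J|e|+\int_J|\dot e|\Big)\quad\text{for every interval }J\subset I. \tag{S1.2}$$

Put $\rho(t)=|\dot e(t)|+|e(t)|/\ell$. Taking $J=I$ gives $\operatorname{osc}_I\dot e\le(\rho(t)+\operatorname{osc}_I\dot e)/50$. Hence, for all $t\in I$,

$$\operatorname{osc}_I\dot e\le\rho(t)/40,\qquad\rho(t)\asymp\rho(s_0)\asymp(|e(s_0)|+|e(s_1)|)/\ell. \tag{S1.3}$$

**Proposition S1.1.** Let $\epsilon\le\ell\le L$ and $w_0=\sqrt{\epsilon\ell}$. There is a set of pairwise compatible *good* geodesics in $\mathcal T_I$ whose complement has measure $\lessapprox\ell/L$, with the following property. If $\gamma$ is good with $\bar G$-length $S$, and $|a_0|,|a_1|\le w_0$, then

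$$A_I(\gamma(s_0)+a_0,\gamma(s_1)+a_1)=S-p(s_0)a_0+p(s_1)a_1+O(\epsilon). \tag{S1.4}$$

The same formula holds for $\bar A_I$.

### S1.1 Proofs

For a function $g(t,z)$ put $F(t,z)=\int_{\min J}^tg(s,z)\,ds$. Differentiating $F(t,e(t))$ gives

$$\Big|\int_Jg(t,e(t))\,dt\Big|\le\sup|F|+\sup|\partial_zF|\int_J|\dot e|, \tag{S1.5}$$

where the suprema are over $t\in J$ and $|z|\le\sup_J|e|$. Define

$$Z_h(\gamma;J,w)=\max_{k\le2}\ \sup_{|z|\le w}\ \sup_{J'\subset J}\Big|\int_{J'}h^k\nabla^kG_h(t,\gamma(t)+z)\,dt\Big|,$$

with $J'$ an interval, and abbreviate $Z_h(\gamma)=Z_h(\gamma;I,h)$.

A *weight* is a smooth function of $(\bar G(t,\gamma),\dot\gamma)$ along some $\gamma\in\mathcal T_I$. Weights are bounded and have bounded variation. By integration by parts, the integrals above remain $O(Z_h)$ when a weight is inserted.

The *focusing number* of $\gamma$ is

$$\mathcal F(\gamma;I)=\ell\sum_{h\ge r}h^{-2}Z_h(\gamma).$$

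Call $\gamma$ *calm* on $I$ if $\mathcal F(\gamma;I)\le\kappa$, where $\kappa$ is a sufficiently small constant. The next three lemmas form a bootstrap: little focusing gives compatibility, compatibility gives an $L^2$ bound, and this bound shows that focusing is rare.

**Lemma S1.2.** Geodesics with $\mathcal F(\cdot\,;I)\le4\kappa$ are pairwise compatible.

*Proof.* Subtract the two geodesic equations. With the weight $b=\Phi(\bar G(t,\gamma),\dot\gamma)$,

$$\ddot e=\sum_{h\ge r}b\cdot[\nabla G_h(t,\gamma+e)-\nabla G_h(t,\gamma)]+o(1)\big(|\dot e|/\ell+|e|/\ell^2\big).$$

Integrate over a subinterval of $J$ and put $E=\sup_J|e|$. For $h<E$, bound the two terms in the bracket separately. This gives a constant times $h^{-1}(Z_h(\gamma)+Z_h(\gamma'))$, and $h^{-1}\le Eh^{-2}$. For $h\ge E$, (S1.5) gives the bound $Ch^{-2}Z_h(\gamma)(E+\int_J|\dot e|)$. Summing over $h$ proves (S1.2) with $C\kappa+o(1)$ in place of $1/100$. $\square$

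**Lemma S1.3.** Let $\mathcal S\subset\mathcal T_I$ be measurable and pairwise compatible. For $J\subset I$ and $\epsilon\le h\le w\le1$,

$$\int_{\mathcal S}Z_h(\gamma;J,w)^2\,d\mu\lessapprox w\,h^{2\beta}|J|.$$

*Proof.* Let $g$ be a translate of an entry of $h^k\nabla^kG_h$, $k\le3$. We first show

$$\int_{\mathcal S}\Big|\int_Jg(t,\gamma)\,dt\Big|^2d\mu\lessapprox h^{2\beta+1}|J|. \tag{S1.6}$$

Compatibility passes to subintervals, so assume $J=I$. The case $h\ge\ell$ follows from $|g|\lesssim h^\beta$, so assume $h<\ell$.

Use smooth Fourier cutoffs to write $g=g_1+g_2$, with both terms $O(h^\beta)$. Here $g_1$ has spectrum in $|\xi_y|\asymp1/h$, and $g_2$ has spectrum in the part of the annulus where $|\xi_t|\ge2R|\xi_y|$.

For $|v|\le R$, the function $F^v=(\partial_t+v\partial_y)^{-1}g_2$ and its $v$-derivative are $O(h^{\beta+1})$. Since

$$\frac d{dt}F^{\dot\gamma}(t,\gamma)=g_2(t,\gamma)+\ddot\gamma\,\partial_vF^{\dot\gamma}(t,\gamma),$$

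the integral of $g_2$ is $O(h^{\beta+1})$, which suffices.

Next, $g_1=k_h*g_1$, with convolution in $y$ only. Here $k_h=h^{-1}k(\cdot/h)$ for a real even Schwartz function $k$ whose Fourier transform vanishes near zero. Define $T:L^2(I\times\mathbb R)\to L^2(\mathcal S)$ by

$$Tu(\gamma)=\int_I(k_h*u)(t,\gamma(t))\,dt.$$

Replacing $g_1$ by $u=g_11_{|y|\le R+1}$ changes the integral by $O(\ell h^{\beta+1})$, and $\|u\|_2^2\lesssim h^{2\beta}\ell$. It remains to prove $\|TT^*\|\lessapprox h$.

The kernel of $TT^*$ is $\mathcal K=\int_IK_h(e(t))\,dt$, where $e=\gamma'-\gamma$ and $K=k*k=P'$ with $P$ Schwartz. Clearly $|\mathcal K|\lesssim\ell/h$. With $\rho=\rho(s_0)$, we claim also that

$$|\mathcal K|\lesssim\frac h{\ell\rho^2}+\frac1\rho\sum_{i=0,1}|P(e(s_i)/h)|. \tag{S1.7}$$

Let $t_0$ minimize $|e|$ and put $\theta=\dot e(t_0)$. If $|e(t_0)|\ge\ell|\theta|$, then $|e|\gtrsim\ell\rho$ on $I$, and the decay of $K$ proves the claim.

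Otherwise (S1.3) shows that $e$ is monotone, with $|\dot e|\asymp|\theta|\asymp\rho$. Thus $|e|$ increases away from $t_0$, and (S1.2) gives $|\dot e(t)-\theta|\le|e(t)|/\ell$. Now

$$\theta\mathcal K=\big[P(e/h)\big]_{s_0}^{s_1}-\int_IK_h(e)(\dot e-\theta)\,dt.$$

Changing variables to $e$ bounds the last integral by $Ch/(\ell\rho)$. This proves (S1.7).

For fixed $\gamma$, the set of $\gamma'$ with $\rho\le a$ has measure $O(\ell a^2)$. So the region $\rho\le h/\ell$ contributes $O(h)$ to $\int|\mathcal K|\,d\mu(\gamma')$. Each of the remaining $O(\lambda)$ dyadic shells in $\rho$ also contributes $O(h)$; for the boundary terms, integrate in the coordinates $(e(s_i),\dot e(s_i))$. Schur's test now proves (S1.6).

To take the supremum over $z$, apply

$$\sup_{|z|\le w}u(z)^2\lesssim h^{-1}\int_{-w}^w(u^2+h^2u'^2)\,dz$$

to $u(z)=\int g(t,\gamma+z)\,dt$. This costs a factor $w/h$.

For the supremum over $J'$, bisect $J$ until the pieces have length at most $h$. Any $J'$ is a union of at most two pieces from each of $O(\lambda)$ generations and two remainders. The remainders contribute $O(h^\beta\min(h,|J|))$. Apply Cauchy–Schwarz and sum the preceding bounds over all pieces. $\square$

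**Lemma S1.4.** The geodesics that are not calm on $I$ have measure $\lessapprox(\ell/L)^3$.

*Proof.* Let $\nu(\ell)$ be the supremum of this measure over intervals of length $\ell$. Since $\mathcal F\lesssim\ell^2r^{\beta-2}$, we have $\nu(\ell)=0$ for $\ell\le r$.

Let $\mathcal S$ consist of the geodesics that are calm on both halves of $I$. They satisfy $\mathcal F(\cdot\,;I)\le4\kappa$. By Lemmas S1.2 and S1.3, and because $\beta\le3/2$,

$$\|\mathcal F\|_{L^2(\mathcal S)}\lessapprox\ell^{3/2}\sum_{h\ge r}h^{\beta-3/2}\lessapprox\ell^{3/2}r^{\beta-3/2}.$$

Chebyshev's inequality and the invariance of $\mu$ give

$$\nu(\ell)\le2\nu(\ell/2)+C\lambda^C\ell^3r^{2\beta-3}.$$

Iterating yields a geometric series, and (S1.1) finishes the proof. $\square$

*Proof of Proposition S1.1.* Let $b=\partial_G\mathcal L(\bar G(t,\gamma),\dot\gamma)$ and $E(e)=\|e\|_\infty+(\ell\int_I\dot e^2)^{1/2}$. For powers of two $w\in[w_0,1]$ and $\epsilon\le h<\max(w,r)$, put

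$$V_{h,w}(\gamma)=\sup_{E(e)\le w}\Big|\int_Ib\cdot G_h(t,\gamma+e)\,dt\Big|.$$

Call $\gamma$ good if it is calm and $V_{h,w}\le w^2/(\ell\lambda^2)$ for all these $O(\lambda^2)$ pairs $(h,w)$. Good geodesics are compatible by Lemma S1.2.

*Step 1: most geodesics are good.* By Lemma S1.4, it suffices to bound the measure on which each condition fails within the calm set. Lemma S1.3 applies on that set.

If $w\le h<r$, then (S1.5) gives $V_{h,w}\lesssim Z_h(\gamma)$. Since $w^2/\ell\ge\epsilon$, the condition fails on measure $\lessapprox r^{2\beta+1}\ell/\epsilon^2\lesssim\ell/L$.

If $h<w$, cut $I$ into $n=w/h$ equal intervals $J$. When $E(e)\le w$,

$$\sum_J\Big(1+h^{-1}\int_J|\dot e|\Big)^2\le4n.$$

By (S1.5) and Cauchy–Schwarz, $V_{h,w}^2\lesssim n\sum_JZ_h(\gamma;J,w)^2$. Its integral is therefore $\lessapprox w^2h^{2\beta-1}\ell$, and the condition fails on measure $\lessapprox h^{2\beta-1}\ell^3/w^2$. By (S1.1),

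$$\frac{h^{2\beta-1}\ell^3}{w^2}\le\begin{cases}\epsilon^{2\beta-2}\ell^2\le(\ell/L)^2,&\beta\le1/2,\\ w_0^{2\beta-3}\ell^3\le(\ell/L)^{\beta+3/2},&\beta\ge1/2.\end{cases}$$

Both bounds are at most $\ell/L$.

*Step 2: expansion of length.* Let $\gamma$ be good. By Lemma 2.1, the shortest path in (S1.4) is a graph $\gamma+e$ of slope at most $R+3$. For any such graph with $e(s_i)=a_i$, put $\Delta=G(t,\gamma+e)-\bar G(t,\gamma)$. Taylor's formula for $\mathcal L$ and the geodesic equation give

$$\operatorname{length}_G(\gamma+e)=S+[pe]_{s_0}^{s_1}+\int_IQ\,dt+\mathcal R,$$

where $c\dot e^2-C|\Delta|^2\le Q\le C(\dot e^2+|\Delta|^2)$ and

$$\mathcal R=\int_Ib\cdot\big[G(t,\gamma+e)-\bar G(t,\gamma)-e\,\partial_y\bar G(t,\gamma)\big]dt.$$

Let $w$ be the smallest power of two that is at least $\max(E(e),w_0)$. Then $w\le1$ and $w^2/\ell\lesssim\epsilon+\int\dot e^2$. Since $|\Delta|\le Cr^\beta+o(|e|/\ell)$, we have $\int|\Delta|^2\lesssim\epsilon+o(w^2/\ell)$.

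Split $\mathcal R$ by scale.

- Scales $h<\epsilon$ contribute $O(\ell\epsilon^\beta)=O(\epsilon)$ in total.
- For $h\ge\max(w,r)$, apply (S1.5) to the second-order Taylor remainder of $G_h$. The contribution is $O(w^2h^{-2}Z_h(\gamma))$.
- For $\epsilon\le h<\max(w,r)$, the term $G_h(t,\gamma+e)$ contributes at most $w^2/(\ell\lambda^2)$.
- For $r\le h<w$, the remaining terms $G_h(t,\gamma)+e\,\partial_yG_h(t,\gamma)$ contribute $O((1+w/h)Z_h(\gamma))=O(w^2h^{-2}Z_h(\gamma))$.

Hence $|\mathcal R|\lesssim\epsilon+(\kappa+1/\lambda)w^2/\ell$, with a constant independent of $\kappa$. For small $\kappa$, the term $c\int\dot e^2$ absorbs all errors except $O(\epsilon)$. This proves the lower bound in (S1.4).

For the upper bound take $e$ affine, so that $\int\dot e^2\le4\epsilon$. For $\bar A_I$, omit the scales $h<r$. $\square$

## S2 Upper Bound on the Entropy

We assign to each metric a code of $\lessapprox\epsilon^{-\alpha}$ bits such that metrics with the same code have distances differing by $\lessapprox\epsilon$. Rescaling $\epsilon$ by a power of $\lambda$ then gives the upper bound in Theorem 3.1. To *record* a quantity means to determine it from the code with error $\lessapprox\epsilon$.

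Fix $R_0$ so that all shortest paths between points of $\mathcal M$ lie in $[-R_0,R_0]^2$, and take $R=R_0+20$ in Section S1.

**Lemma S2.1** (compare [3, 11])**.** Let $A$ be uniformly Lipschitz and Monge on a given bounded rectangle with lower left corner $(x_0,y_0)$, and let

$$M(x,y)=A(x,y_0)+A(x_0,y)-A(x_0,y_0)-A(x,y).$$

If $M\le m$, then $M$ can be recorded with $\lessapprox1+m/\epsilon$ bits.

*Proof.* By (2.1), $M$ is the distribution function of a positive measure of mass at most $m$. Bisect both sides down to length at most $\epsilon$. Products of the resulting intervals have $O(\lambda^2)$ shapes, and at most $m/\epsilon$ products of each shape have mass above $\epsilon$. Store their positions and their masses to within $\epsilon$. Up to a border of mass $O(\epsilon)$, each $[x_0,x]\times[y_0,y]$ is a disjoint union of $O(\lambda^2)$ products. $\square$

**Proposition S2.2.** Let $\beta>0$, and let $I\subset[-R,R]$ have length $\ell\in[\epsilon,1]$. Once $\bar G$ is recorded on a large fixed square, $A_I$ can be recorded on

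$$D=\{|x|\le R_0,\ |y-x|\le2\ell\}$$

with $\lessapprox\ell/(\epsilon L)$ further bits.

*Proof.* If $\ell>L$, cover $D$ by $O(1/\ell)$ squares of side $O(\ell)$. On each, record two Lipschitz boundary functions and apply Lemma S2.1 with $m=O(\ell)$. This takes $\lessapprox1/\epsilon$ bits in all.

Now let $\ell\le L$. Put $D'=\{|x|\le R_0+10,\ |y-x|\le10\ell\}$, and let $\Omega$ be the set of endpoint pairs of good geodesics.

*Step 1: $\Omega$ nearly covers $D'$.* Fix $x$, and let $\nu_x$ be the measure of the initial slopes $v\in[-13,13]$ whose geodesic from $x$ is not good. On the other slopes, the terminal point equals $x+\ell v+o(\ell)$ and is $C\ell$-Lipschitz in $v$ by (S1.3). Extend it to a $C\ell$-Lipschitz function on $[-13,13]$.

If $\nu_x<1$, the range of the extension contains $[x-10\ell,x+10\ell]$. The part not reached by good geodesics therefore has length $O(\ell\nu_x)$. The same bound is trivial if $\nu_x\ge1$. Integrating in $x$ and using Proposition S1.1 gives $\operatorname{area}(D'\setminus\Omega)\lessapprox\ell^2/L$.

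Consider the closed grid cells of side $w_0=\sqrt{\epsilon\ell}$ contained in $D'$. Call a cell *bad* if it misses $\Omega$. There are $\lessapprox\ell/(\epsilon L)$ bad cells, and we store their list. On every other cell, $A_I=\bar A_I+O(\epsilon)$ is already recorded.

*Step 2: each bad cell costs $\lessapprox1$ bits.* In a column $[x_0,x_0+w_0]$, take a maximal run of $n$ bad cells that meets $D$. Let $y^-$ be its bottom. On the run,

$$A_I(x,y)-A_I(x_0,y)=\big[A_I(x,y^-)-A_I(x_0,y^-)\big]-M(x,y). \tag{S2.1}$$

Suppose the cells just below and above the run lie in $D'$. They contain endpoint pairs of good geodesics, with initial momenta $p^-$ and $p^+$. The bracket is then already recorded. By (S1.3), $|p^+-p^-|\lesssim nw_0/\ell$. By (S1.4), the total mass of $M$ is

$$w_0(p^+-p^-)+O(\epsilon)=O(n\epsilon).$$

Otherwise the run reaches the edge of $D'$. Then $nw_0\ge\ell$, that is, $w_0\le n\epsilon$. By the Lipschitz property, the mass is again $O(n\epsilon)$, and the bracket costs $\lessapprox n$ bits.

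In both cases Lemma S2.1 records (S2.1) with $\lessapprox n$ bits. The same argument along rows records $A_I(x_0,y)-A_I(x_0,y_0)$, where $(x_0,y_0)$ is the lower left corner of a bad cell meeting $D$. Finally, store the corner value. The sum of these three quantities is $A_I(x,y)$. $\square$

*Proof of the upper bound in Theorem 3.1.* Let $\beta>0$. The spectrum of $\bar G$ lies in $|\xi|\le2/r$. By Bernstein's inequality, Taylor polynomials of degree $O(\lambda)$ approximate it within $\epsilon$ on cells of side $r/10$. So $\bar G$ costs $\lessapprox r^{-2}\le\epsilon^{-\alpha}$ bits.

Apply Proposition S2.2 to all dyadic intervals in $[-R,R]$ with lengths in $[\epsilon,1]$, on both coordinate axes. There are $O(1/\ell)$ of length $\ell$, so the total cost is $\lessapprox1/(\epsilon L)=\lambda\epsilon^{-\alpha}$.

By Lemma 2.1, a shortest path of $G$ consists of $O(1)$ graphs of slope at most $2$ over one of the axes. Apart from length $O(\epsilon)$, it therefore consists of $O(\lambda)$ crossings of these dyadic strips. The length of each crossing is a recorded value of some $A_I$. If $G'$ has the same code, the triangle inequality gives $d_{G'}-d_G\lessapprox\epsilon$. The reverse inequality follows by symmetry.

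For $\beta=0$ we use portals, as in [1]. For each power of two $\ell\in[\epsilon,1]$, mark points at spacing $\epsilon$ on the lines of the grid of mesh $\ell$ in $[-R,R]^2$. Store the distance between any two marks within $C\ell$ of each other. This is $O((\epsilon\ell)^{-1}\cdot\ell/\epsilon)=O(\epsilon^{-2})$ numbers per scale.

Cut a shortest path into $O(\lambda)$ subarcs whose lengths grow geometrically from order $\epsilon$ at both ends. The endpoints of a subarc are separated by a constant fraction of its length, so it meets a grid of comparable mesh. Consecutive meeting points are within $O(\epsilon)$ of a stored pair. The triangle inequality concludes as before. $\square$

## S3 Lower Bound on the Entropy

Let $U=[0,\frac14]\times[0,1]$ and $U'=[\frac12,1]\times[0,1]$. The lower bound in Theorem 3.1 follows at once from the next statement.

**Proposition S3.1.** For $0\le\beta\le3/2$ there is a finitely supported random metric $\mathbf G\in\mathcal G_\beta$ such that, for every measurable $g$,

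$$\mathbb P\big(\|d_{\mathbf G}-g\|_{L^1(U\times U')}\le\epsilon\lambda^{-C}\big)\le\exp(-\epsilon^{-\alpha}\lambda^{-C}).$$

**Lemma S3.2.** Let $W_T$ be disjoint sets in a probability space with $\sum_T\pi(W_T)\ge q$ and $\pi(W_T)\le m$. Let $\sigma_T$ be independent uniform signs, conditioned on an event of probability at least $1/2$. Suppose that $\sigma_T(d_\sigma-u)\ge\delta$ on $W_T$, for a fixed function $u$. Then for every fixed $g$,

$$\mathbb P\Big(\int|d_\sigma-g|\,d\pi<q\delta/4\Big)\le2e^{-q/(8m)}.$$

*Proof.* On the part of $W_T$ where $\sigma_T(g-u)\le0$, we have $|d_\sigma-g|\ge\delta$. Before conditioning, the measures of these parts are independent, lie in $[0,\pi(W_T)]$, and have means at least $\pi(W_T)/2$. Apply Hoeffding's inequality. $\square$

*Proof of Proposition S3.1.* For $\beta=0$, tile $U'$ by squares $T$ of side $\epsilon$. Let $\phi_T$ be a smooth bump supported in $T$, equal to one on its central quarter, with gradient $O(1/\epsilon)$. Pull back the Euclidean metric by

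$$z\mapsto z+c\epsilon\sum_T\sigma_T\phi_T(z)\,(1,0).$$

For small $c$ this gives a metric in $\mathcal G_0$. For $s\in U$ and $z$ in the central quarter of $T$, we have $\sigma_T(d_{\mathbf G}(s,z)-|s-z|)\gtrsim\epsilon$. Lemma S3.2 applies with $q\asymp1$ and $m\asymp\epsilon^2$.

Now let $\beta>0$, with $L$ and $r$ as in Section S1. Put

$$\delta=\epsilon/\lambda^3,\qquad a=\sqrt{\delta L}\asymp r/\lambda^2,\qquad w=\lambda^2r,\qquad h=\begin{cases}\epsilon,&\beta\le1/2,\\ r,&\beta>1/2.\end{cases}$$

Then $\epsilon\le h\le r$, $w=o(L)$, and $(\delta/L)\sqrt{h/\epsilon}\asymp h^\beta/\lambda^2$.

Let $t_k=\frac12+2kL$ and $n=\lfloor1/(4L)\rfloor$. We build $\mathbf G=(1+f)^2\mathrm{Id}$ from left to right, with $f$ supported in the strips $t_k\le t\le t_k+L$, $0\le k<n$.

*Step 1: one strip.* Write $\tau=t-t_k$. Fix smooth $\chi\ge0$ supported in $[\frac13,\frac23]$ with integral one, and smooth $\phi$ supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$. Given offsets $\omega\in[0,w/L]$ and $\omega_j\in[0,w]$, set

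$$v_j=jw/L+\omega,\qquad x_{ij}=iw+\omega_j,\qquad|j|\le10L/w,\quad|i|\le10/w.$$

In the strip, $f=\sum_jf_j$, where

$$f_j(t,y)=\frac\delta L\,\chi\Big(\frac\tau L\Big)\sum_i\sigma_{ij}\,\phi\Big(\frac{y-x_{ij}-v_j\tau}h\Big).$$

We call the summands *lanes*. Lanes with the same $j$ are disjoint.

Call the offsets *admissible* if no point lies in more than $C\lambda h/\epsilon$ lanes. For independent uniform offsets, condition on $\omega$. The $O(L/w)$ families then meet a given $h$-ball independently, each with probability $O(h/w)$. Since $hL/w^2\le h/\epsilon$, Chernoff's bound and a union bound show that the offsets are admissible with probability at least $1-\epsilon$.

For admissible offsets, independent uniform signs satisfy the following two bounds with probability at least $1/2$:

$$\|\nabla^mf\|_\infty\lesssim h^{\beta-m}/\lambda\quad(m\le2), \tag{S3.1}$$

$$\Big|\int_Jh^m\partial_y^m(f-f_j)(t,x+v\tau)\,dt\Big|\lesssim\lambda\delta h/w\quad(m\le1). \tag{S3.2}$$

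The second holds for all $j$, all $x$, all intervals $J\subset[t_k,t_k+L]$, and all $|v-v_j|\le w/(2L)$. Both follow from Hoeffding's inequality on a polynomially fine net of the parameters. For (S3.1), use the overlap bound. For (S3.2), the line meets $O(\nu)$ lanes of family $j\pm\nu$, each contributing $O(\delta h/(\nu w))$. The sum of squared contributions is thus $O(\lambda(\delta h/w)^2)$.

We always condition the signs on (S3.1) and (S3.2). Then $\|f\|_{C^\beta}=o(1)$, so $\mathbf G\in\mathcal G_\beta$.

Consider a graph $\gamma$ of slope at most $7$ over $[t_k,t]$, where $t_k+L\le t\le t_{k+1}$. Let $v$ be the slope of its chord, $v_j$ the nearest lane slope, and $\mathcal E=\int(\dot\gamma-v)^2$. By (S1.5) and (S3.2),

$$\Big|\int(f-f_j)(t,\gamma)\,dt\Big|\lesssim\frac{\lambda\delta}w\big(h+\sqrt{L\mathcal E}\big)=o(\delta+\mathcal E).$$

Also $\|f\|_\infty\int|\dot\gamma-v|=o(\delta+\mathcal E)$, because $L\|f\|_\infty^2=o(\delta)$ by (S1.1). Therefore

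$$\operatorname{length}(\gamma)=|\text{chord}|+\mathcal E'+\sqrt{1+v^2}\int f_j(t,\gamma)\,dt+o(\delta), \tag{S3.3}$$

where $\mathcal E'\asymp\mathcal E$ and $|\int f_j|\le\delta$.

*Step 2: adding a strip.* Let $u_k$ be the distance when only strips $0,\dots,k-1$ are present. Take $s\in U$ and $z=(t,x)$ with $t_k<t\le t_{k+1}$. Let $\bar v$ be the slope from $s$ to $z$, and suppose $|\bar v|\le5$.

In any of these metrics, a shortest path from $s$ to $z$ has Euclidean length $(1+o(1))|z-s|$. By Lemma 2.1, it is a graph with slope $\bar v+o(1)$. In particular, $d_{\mathbf G}(s,z)=u_{k+1}(s,z)$. Moreover,

$$u_k(s,z)=\min_{x'}B(x',x),\qquad B(x',x)=u_k(s,(t_k,x'))+|z-(t_k,x')|.$$

Let $\xi$ be the smallest minimizer, and put $v=(x-\xi)/(t-t_k)$.

Suppose now that $t\ge t_k+L$. Applying (S3.3) to the old shortest path gives $u_{k+1}\le u_k+C\delta$. Apply it next to the new shortest path. Its crossing point $x'$ at $t_k$, and its energy $\mathcal E$ after $t_k$, must satisfy

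$$B(x',x)\le\min B(\cdot,x)+C\delta,\qquad\mathcal E\le C\delta. \tag{S3.4}$$

Fix $s$ and $t$. The mixed derivative of $B$ is negative, and it is at most $-c/L$ on bounded slopes. Hence $\xi(x)$ is nondecreasing. If $x'>\xi^+:=\xi(x+a)$, then

$$B(x',x)-B(\xi^+,x)\ge B(x',x+a)-B(\xi^+,x+a)+\frac{ca(x'-\xi^+)}L\ge\frac{ca(x'-\xi^+)}L.$$

Together with (S3.4) and the symmetric argument, this gives

$$\xi(x-a)-Ca\le x'\le\xi(x+a)+Ca. \tag{S3.5}$$

*Step 3: most trips are localized.* Let $\pi_k$ be the uniform law on $U\times([t_k+L,t_{k+1}]\times[0,1])$. Call $(s,z)$ *usable* if

$$\xi(x+a)-\xi(x-a)\le\lambda a\qquad\text{and}\qquad|v-\bar v|\le\lambda a/L.$$

By monotonicity, $\int_0^1[\xi(x+a)-\xi(x-a)]\,dx\lesssim a$. So the first condition fails with $\pi_k$-probability $O(1/\lambda)$.

For the second, follow a ray from $s$ of slope $|\bar v|\le4$, and let $z_k$ be its point at $t_k$. Almost everywhere between $z_k$ and $z_{k+1}$, the derivative of $u_k(s,\cdot)$ along the ray is the cosine of the angle between the slopes $v$ and $\bar v$. Thus

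$$u_{k+1}(s,z_{k+1})-u_k(s,z_k)\le|z_{k+1}-z_k|-c\int_{t_k}^{t_{k+1}}(v-\bar v)^2dt+C\delta.$$

On the other hand, applying (S3.3) in every strip gives $u_n(s,z_n)\ge|z_n-s|-Cn\delta$. Sum over $k$, then integrate over $\bar v$ and $s$, to obtain

$$\frac1n\sum_k\int(v-\bar v)^2d\pi_k\le C_0\,\delta/L=C_0(a/L)^2.$$

This holds for every outcome of the construction.

Call $k$ *regular* if its integral is at most $2C_0\delta/L$. Regularity depends only on the earlier strips, and at least $n/2$ indices are regular. For regular $k$, the usable pairs have $\pi_k$-probability at least $1/2$.

*Step 4: each lane is visible.* For a lane $T=(i,j)$ of strip $k$, let $W_T$ be the set of usable pairs with

$$|\xi-x_{ij}|\le a/\lambda,\qquad|v-v_j|\le a/(\lambda L).$$

These sets are disjoint. On $W_T$, the coordinate $x$ is confined, given $t$, to an interval of length $O(a/\lambda)$. The slope $\bar v$ is confined to an interval of length $O(\lambda a/L)$. Hence $\pi_k(W_T)\lesssim\delta$.

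Put $q=(a/(\lambda w))^2\asymp\lambda^{-10}$. Under uniform offsets, a usable pair lies in some $W_T$ with probability $4q$. For regular $k$, it follows that $\sum_T\pi_k(W_T)\ge q$ with probability at least $q>\epsilon$. We therefore fix admissible offsets with this property, as a function of the earlier strips. For other $k$, fix any admissible offsets. Then draw the conditioned signs.

Let $(s,z)\in W_T$. By (S3.4) and (S3.5), the new shortest path stays within $O(\lambda a)$ of the axis of $T$ in the strip. Its chord slope after $t_k$ is $v_j+O(\lambda a/L)$. Since $\lambda a+h=o(w)$, the nearest lane slope is $v_j$, and the path meets no other lane of family $j$.

If $\sigma_T=1$, (S3.3) gives $u_{k+1}\ge u_k-o(\delta)$. If $\sigma_T=-1$, bend the last segment of the old path so that it follows the axis on the support of $\chi$. This has $\mathcal E=O(\delta/\lambda^2)$ and $\int f_j=-\delta$, so $u_{k+1}\le u_k-\delta+o(\delta)$. In both cases,

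$$\sigma_T\big(d_{\mathbf G}-(u_k-\delta/2)\big)\ge\delta/3\quad\text{on }W_T.$$

*Step 5: conclusion.* Call $k$ *exceptional* if it is regular and $\int|d_{\mathbf G}-g|\,d\pi_k<q\delta/12$. This event depends only on strips $0,\dots,k$. By Lemma S3.2, its probability given the earlier strips is at most $2e^{-cq/\delta}$.

If $\|d_{\mathbf G}-g\|_{L^1(U\times U')}\le c'q\delta$ with $c'$ small, then at least $n/4$ indices are exceptional. This has probability at most $2^n(2e^{-cq/\delta})^{n/4}$. Since $n/\delta\gtrsim\epsilon^{-\alpha}$, the proposition follows. $\square$

## S4 Risk of the Estimated Distance

*Proof of Theorem 4.1.* The predictors are uniformly bounded. In each model, the Kullback–Leibler divergence and the squared Hellinger distance for one observation are therefore both comparable to $\|\eta_G-\eta_{G'}\|_{L^2(\Pi)}^2$. This is at most $C\|d_G-d_{G'}\|_\infty^2$. By Theorem 3.1, the size $M$ of the net satisfies $\log M\le(\log N)^CN\epsilon_N^2$.

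*Upper bound.* We use the argument of [2, 14]. Let $\mathsf L_j$ be the likelihood ratio of the $j$th net element to the truth, and let $\mathsf a_j$ be their Hellinger affinity for one observation. Then $\mathbb E\sum_j\mathsf L_j^{1/2}\mathsf a_j^{-N}=M$. For the maximizer $\hat\jmath$, Jensen's inequality gives

$$\mathbb E\big[\tfrac12\log\mathsf L_{\hat\jmath}-N\log\mathsf a_{\hat\jmath}\big]\le\log M.$$

Comparison with the net element nearest the truth gives $\mathbb E\log\mathsf L_{\hat\jmath}\ge-CN\epsilon_N^2$. Hence $\mathbb E(1-\mathsf a_{\hat\jmath})\le C\epsilon_N^2+N^{-1}\log M$, which is the first claim.

*Lower bound.* We follow Yang and Barron [20]. Draw $\mathbf G$ from Proposition S3.1, with $\epsilon\asymp\epsilon_N(\log N)^{-C_1}$. Comparing the law of the data with the uniform mixture over the net bounds the mutual information by

$$\mathcal I\le\log M+CN\epsilon_N^2\le(\log N)^C\epsilon_N^{-\alpha}.$$

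By Fano's inequality, any estimator of $d_{\mathbf G}$ has $L^1(U\times U')$ error at most $\epsilon\lambda^{-C}$ with probability at most

$$\frac{\mathcal I+\log2}{\epsilon^{-\alpha}\lambda^{-C}}.$$

This is below $1/2$ when $C_1$ is large.

For pair responses, $d_{\mathbf G}$ is bounded below on $U\times U'$, so $|\sqrt{\hat\eta_+}-d_{\mathbf G}|\lesssim|\hat\eta-\eta_{\mathbf G}|$ there. With (A3), this proves the second claim.

For comparative responses, let $\bar m=\iint d_{\mathbf G}^2$. Symmetry of the distance gives

$$d_{\mathbf G}(x,y)^2-\bar m=\int\eta_{\mathbf G}(x,x_1,y)\,dx_1+\iint\eta_{\mathbf G}(x_0,x_1,x)\,dx_0\,dx_1.$$

Thus $\hat\eta$ yields an estimate of $d_{\mathbf G}^2-\bar m$ with at most twice its Lebesgue $L^2$ error. Revealing $\bar m$ to accuracy $\epsilon^2$ adds only $O(\lambda)$ to $\mathcal I$, and the argument for pairs then applies. $\square$
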